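# On the Cost of Coupling Noise for Acceleration in Interpolated Bilinear Games: A Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of the optimal noiseless convergence rate of a bilinear game survives when its coupling matrix is sampled? We consider square games in the interpolation setting. The mean coupling has singular values in $[\mu,L]$ with $\kappa=L/\mu\ge2$, the coupling noise has variance at most $\sigma^2$, and $b$ samples arrive per round. We prove that the best worst-case linear rate in mean square, over games of unrestricted dimension, is the Chebyshev rate with $\kappa$ replaced by
$$\kappa\,\big(1+\Theta(\nu^{2/3}+\nu)\big),\qquad \nu=\frac{\sigma^2}{b\mu L}.$$
Small noise therefore costs order $\sigma^{4/3}$. The upper bound is attained by an extragradient-type method with two discounted averages. The lower bound covers randomized first-order methods that reuse their samples. Stochastic Hamiltonian descent with constant heavy-ball parameters, which is optimal without noise, loses at least $\sqrt\nu$ under every tuning.

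## 1 Introduction

Bilinear games are a standard test for minimax algorithms, and without noise their optimal linear rate is known with its constant. If the singular values of the coupling lie in $[\mu,L]$ and $\kappa=L/\mu$, the best asymptotic factor by which the squared distance to equilibrium shrinks per gradient evaluation is $(\kappa-1)/(\kappa+1)$ [Ibrahim et al., 2020; Azizian et al., 2020]. We call this the Chebyshev rate.

We study the sampled problem
$$\min_x\max_y\ \mathbb E_\xi\big[x^\top B_\xi y+x^\top g^x_\xi+(g^y_\xi)^\top y\big]\tag{1}$$
under interpolation, meaning that all sampled games share an equilibrium. Li et al. [2022] proved that $K$ iterations of same-sample stochastic extragradient (SEG) with restarted averaging and step size $\eta$ reduce the expected squared distance by a factor
$$\exp\Big(-\frac Ke\sqrt{1-\alpha}\,\eta\mu+O\Big(K\eta^{3/2}\mu^{1/2}\sqrt{\sigma^2+\eta^2\sigma_{B,2}^2}\Big)\Big).\tag{2}$$
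Here $\alpha\in(0,1)$, while $\sigma^2$ and $\sigma_{B,2}^2$ bound the variances of $B_\xi$ and of its Gram matrices.

The exponent in (2) is an accelerated term minus a correction of first order in the noise. This suggests a question about the problem itself. *If the leading term is required to be the Chebyshev rate, what is the smallest possible correction?* Bound (2) suggests order $\sigma$. Adding a statistical cost to a computational cost suggests order $\sigma^2$. The answer is $\sigma^{4/3}$.

**Main contributions.** We work with square games, $\kappa\ge2$, interpolation, and a variance bound on $B_\xi$. Suppose $b$ samples arrive per round and put $\nu=\sigma^2/(b\mu L)$. Write the optimal dimension-free mean-square rate per round as $(\kappa_*-1)/(\kappa_*+1)$.

(i) We give an explicit method showing that $\kappa_*\le\kappa(1+O(\nu^{2/3}+\nu))$ [Theorem 3.1, Corollary 3.3]. It keeps the Chebyshev constant whenever $\sigma^2=o(b\mu L)$, which allows noise far larger than $\mu$. For comparison, at $b=1$ the step size used in (2) yields an effective condition number of at least $4e\kappa\max\{1,2\sigma^2/\mu^2\}$.

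(ii) We prove that $\kappa_*\ge\kappa(1+\frac1{36}(\nu^{2/3}+\nu))$ [Theorem 3.2, Corollary 3.3]. Methods may randomize, query in parallel, and return to old samples. No span condition is imposed.

(iii) For $\delta\in(0,1]$, the batch size needed for $\kappa_*\le(1+\delta)\kappa$ is $\Theta(1+\frac{\sigma^2}{\mu L}\delta^{-3/2})$. Hamiltonian heavy ball with constant parameters needs at least $\frac{\sigma^2}{\mu L}\delta^{-2}$ [Proposition 3.4].

### 1.1 Related Work

**Bilinear games.** Azizian et al. [2020] reach the Chebyshev rate by applying Polyak momentum to a difference of two gradient evaluations. Our method starts from their construction. Loizou et al. [2020] analyze stochastic Hamiltonian methods. Du et al. [2022] and Li et al. [2023] obtain rates of optimal order when the gradient noise has uniformly bounded variance, which excludes a random coupling on an unbounded domain. The closest work is Li et al. [2022], whose noise model we adopt.

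**Momentum and batch size.** Jain et al. [2018] accelerate stochastic least squares. Bollapragada et al. [2022], Lee et al. [2022] and Garg and Dereziński [2026] give batch sizes at which classical momentum is accelerated on quadratics. These works analyze particular methods. To our knowledge, the order of the unavoidable gap to the noiseless optimum has not been identified. The empirical model of McCandlish et al. [2018] has a relative overhead in steps proportional to $1/b$. In our setting the minimax overhead decays as $b^{-2/3}$.

**Noise amplification and memory.** Van Scoy and Lessard [2021] and Mohammadi et al. [2022] study how momentum methods trade speed against amplification of additive noise. Proposition 3.4 applies similar tools to multiplicative noise. Yarotsky and Velikanov [2024] study SGD with additional memory vectors. Our upper bound ends with a mean-square small-gain argument, a technique that goes back at least to Willems and Blankenship [1971].

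**Lower bounds.** Chewi et al. [2024], Dereziński et al. [2026] and Shamir [2026] use random rotations to reduce randomized matrix-vector algorithms to Krylov methods. Lemma B.1 adapts this idea to a family of noncommuting matrices. Our hard game uses the polynomial space of Bargmann [1961].

**Organization.** §2 defines the model, §3 states and discusses the results, and §4 lists limitations. Proofs are in Appendices A–C.

**Notation.** Norms are Euclidean and $\preceq$ is the semidefinite order. We write $f\lesssim g$ if $f\le Cg$ for a universal constant $C$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are also universal. Our $\kappa$ is the square root of the condition number used by Li et al. [2022].

## 2 Setup for Main Results

Let $z=(x,y)\in\mathbb R^{2d}$ and $F_\xi(z)=(B_\xi y+g^x_\xi,\,-B_\xi^\top x-g^y_\xi)$. Fix $\mu,\sigma>0$ and $L\ge2\mu$.

**Assumption 2.1 (Coupling).** The singular values of $B=\mathbb EB_\xi\in\mathbb R^{d\times d}$ lie in $[\mu,L]$, and
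$$\mathbb E(B_\xi-B)^\top(B_\xi-B)\preceq\sigma^2I,\qquad\mathbb E(B_\xi-B)(B_\xi-B)^\top\preceq\sigma^2I.$$

**Assumption 2.2 (Interpolation).** There is an unknown $z^*$ with $F_\xi(z^*)=0$ almost surely.

Thus
$$F_\xi(z)=A_\xi(z-z^*),\qquad A_\xi=\begin{pmatrix}0&B_\xi\\-B_\xi^\top&0\end{pmatrix}.$$
The mean $A=\mathbb EA_\xi$ is skew-symmetric, with eigenvalues $\pm\mathrm is$ for $s\in[\mu,L]$.

**Definition 2.3 (Methods).** An $N$-round method with batch size $b$ is given $\mu,L,\sigma$ and a point $z_0$. In each round, $b$ new independent samples are drawn. Using earlier answers and its own randomness, the method chooses up to $Q$ pairs, each consisting of a point $z$ and any sample $\xi$ drawn so far. It then receives the values $F_\xi(z)$, which are its only access to the samples. After $N$ rounds it outputs a point $\hat z$. The number $Q$ is arbitrary, but may not depend on the game or its dimension.

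An iteration of SEG takes two rounds. Let $\mathcal E_N$ be the infimum of the numbers $c$ for which some $N$-round method satisfies
$$\mathbb E\|\hat z-z^*\|^2\le c\,\|z_0-z^*\|^2$$
for every $z_0$ and every game, in every dimension, that obeys Assumptions 2.1 and 2.2. Restarting from the output gives $\mathcal E_{N+N'}\le\mathcal E_N\mathcal E_{N'}$. By Fekete's lemma we may define $r_*$ and $\kappa_*\in[1,\infty]$ through
$$r_*=\lim_{N\to\infty}\mathcal E_N^{1/N}=\inf_N\mathcal E_N^{1/N}=\frac{\kappa_*-1}{\kappa_*+1}.\tag{3}$$
Equivalently, $\log(1/r_*)=2\operatorname{artanh}(1/\kappa_*)$. Throughout, $\nu=\sigma^2/(b\mu L)$.

## 3 Extragradient with Discounted Averaging and Its Optimality

The method has one tuning parameter $\varepsilon\in(0,\frac12]$. Set
$$r=\frac{\kappa-(1-2\varepsilon^2)}{\kappa+(1-2\varepsilon^2)},\qquad\eta=\frac{(1+r)(1-\varepsilon^2)}L,$$
$$q_1=1-\frac\varepsilon\kappa,\quad q_2=-(1-\varepsilon),\quad\alpha_1=\frac{\varepsilon^3}{\kappa^3},\quad\alpha_2=\frac{\varepsilon^3}\kappa,\quad\beta_i=\frac{\alpha_i}{1-q_ir}.$$

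> **Algorithm 1: Extragradient with Discounted Averaging**
>
> Start from $z_0$ and $u_{-1}=m^{(1)}_{-1}=m^{(2)}_{-1}=0$. For $t=0,1,\dots$, let $F_t$ and $F_t'$ be the averages of $F_\xi$ over two fresh batches of size $b$, and set
> $$\begin{aligned}u_t&=r^2\big(u_{t-1}-\beta_1m^{(1)}_{t-1}-\beta_2m^{(2)}_{t-1}\big)+\eta F_t(z_t),\\ m^{(i)}_t&=q_ir\,m^{(i)}_{t-1}+u_t\qquad(i=1,2),\\ z_{t+1}&=z_t-\eta\big[F_t'(z_t-u_t)-F_t(z_t)\big].\end{aligned}$$

Up to normalization, $m^{(1)}$ is a discounted average of past extrapolations, and $m^{(2)}$ is one with alternating signs. They add damping near the two ends of the spectrum, where momentum amplifies noise most.

**Theorem 3.1 (Upper bound).** There are universal constants $c_0,C_0>0$ such that, under Assumptions 2.1 and 2.2, if $\nu\le c_0\varepsilon^3$ then for all $K\ge0$
$$\mathbb E\|z_K-z^*\|^2\le\frac{C_0\kappa}{\varepsilon^3}\,r^{2K}\,\|z_0-z^*\|^2.$$

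Appendix A gives the proof. Computing $z_K$ takes $2K$ rounds, so $\kappa_*\le\kappa/(1-2\varepsilon^2)$. Each sample is evaluated once. The noise need not commute with $B$ or have a fourth moment.

**Theorem 3.2 (Lower bound).** In the model of §2, $\kappa_*\ge\kappa\nu$ for every $\nu>0$, and
$$\kappa_*\ge\kappa\Big(1+\frac{\nu^{2/3}}{12}\Big)\qquad\text{for }0<\nu<8.$$

Appendix B gives the proof. Since $\mathcal E_N\ge r_*^N$, the theorem applies at every horizon with no prefactor. The hard games also satisfy the fourth-moment condition of Li et al. [2022], with $\sigma_{B,2}\le2L\sigma+\sigma^2$. Together the two theorems answer our question.

**Corollary 3.3 (Two-thirds law).** There is a universal constant $C$ such that, in the model of §2, for all $\kappa\ge2$, $\sigma>0$ and $b\ge1$,
$$\frac{\nu^{2/3}+\nu}{36}\le\frac{\kappa_*}\kappa-1\le C\,(\nu^{2/3}+\nu).$$
For $\delta\in(0,1]$, the smallest $b$ with $\kappa_*\le(1+\delta)\kappa$ is $\Theta\big(1+\frac{\sigma^2}{\mu L}\delta^{-3/2}\big)$.

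In terms of the statistical condition number $\chi=\sigma^2/(b\mu^2)$, the corollary reads
$$\kappa_*=\kappa+\Theta\big(\kappa^{1/3}\chi^{2/3}+\chi\big).$$
The cross term dominates the noise penalty whenever $\chi\ll\kappa$.

The method that is optimal without noise does not attain this bound. Consider Hamiltonian heavy ball,
$$z_{t+1}=z_t+\beta(z_t-z_{t-1})-a\,(A_t')^\top F_t(z_t),\qquad z_{-1}=z_0\ne z^*,\tag{4}$$
where $A'_t$ is the Jacobian of the independent batch average $F_t'$.

**Proposition 3.4 (Heavy ball).** Let $a,\beta\in\mathbb R$ and $r\in(0,1)$. Suppose that (4) satisfies $\sup_tr^{-2t}\mathbb E\|z_t-z^*\|^2<\infty$ on the two interpolated scalar games $B_\xi=\mu\pm\sigma$ and $B_\xi=L\pm\sigma$, with fair signs. Then
$$\frac{1+r}{1-r}\ge\kappa(1+\sqrt\nu).$$

The corollary and the proposition are proved in Appendix C.

A heuristic explains the two exponents. Widening the target spectrum by a relative amount $\delta$ costs $\delta$ in rate. The modes at its lower edge then need damping of relative strength $\nu/\delta$. Heavy ball damps all modes equally, so it pays $\delta+\nu/\delta$, which is at best of order $\sqrt\nu$. However, the edge has only weight $\sqrt\delta$ in the harmonic measure that determines the rate. Concentrating the damping there costs $\delta+\nu/\sqrt\delta$, whose minimum has order $\nu^{2/3}$.

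## 4 Conclusions

Under interpolation and a variance bound on the coupling, the optimal dimension-free rate keeps its noiseless constant exactly when $\nu\to0$. The relative loss is then of order $\nu^{2/3}$.

We have not determined the constant in front of $\nu^{2/3}$, and Algorithm 1 needs to know $\mu$ and $L$. The hard games have very large dimension. Their noise has uniformly bounded second and fourth moments, but its operator norm grows with the horizon. We leave open whether sample reuse can help when the noise is almost surely of size $O(\sigma)$. The setting without interpolation is not treated here.

## A Proof of Theorem 3.1

Put $\theta_1=\varepsilon/\kappa$ and $\theta_2=\varepsilon$, so that $\theta_i=1-|q_i|$. The definitions give
$$r\ge\tfrac13,\qquad1-r\le\tfrac2\kappa,\qquad\eta\le\tfrac2L,\qquad\beta_1\le\theta_1^2,\qquad\beta_2\le\alpha_2.$$

### A.1 The transfer function

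Let $e_t=z_t-z^*$, and define the noise terms by
$$F_t(z_t)=Ae_t+n_t,\qquad F_t'(z_t-u_t)=A(e_t-u_t)+n_t'.$$
To a sequence $(e_t)$ associate the formal series $e(w)=\sum_{t\ge0}e_t(w/r)^t$. Eliminating $m^{(1)}$ and $m^{(2)}$ from Algorithm 1 gives
$$(r-w)e-\eta wAu=re_0+\eta w(n-n'),\qquad R(w)u-\eta Ae=\eta n,$$
where
$$R(w)=1-rw+rw\sum_i\frac{\beta_i}{1-q_iw}.$$
Solving this system,
$$\binom eu=T(w)\binom{re_0+\eta w(n-n')}{\eta n},\qquad T(w)=\big[(r-w)R-\eta^2wA^2\big]^{-1}\begin{pmatrix}R&\eta wA\\\eta A&r-w\end{pmatrix}.\tag{5}$$

Define
$$\psi(w)=\frac1w+w-\sum_i\frac{\alpha_iw}{1-q_iw},\qquad\Delta_s(w)=\psi(w)-\psi(r)+\frac{\eta^2s^2}r.$$
Subtracting term by term shows that
$$\psi(w)-\psi(r)=\frac{(r-w)R(w)}{rw}.\tag{6}$$
Hence, on an eigenvector of $A$ with eigenvalue $\pm\mathrm is$, the bracket in (5) equals $rw\Delta_s(w)$.

**Lemma A.1.** For $s\in[\mu,L]$, we have $\Delta_s(1)\ge2\theta_1^2$ and $\Delta_s(-1)\le-2\theta_2^2$. Moreover, $w\Delta_s(w)$ is analytic and has no zero on $|w|\le1$.

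*Proof.* By (6),
$$\Delta_s(1)=\frac{\eta^2s^2-(1-r)^2}r-(1-r)\sum_i\frac{\beta_i}{1-q_i}.$$
The first term is at least $\frac{(1+r)^2}{r\kappa^2}\varepsilon^2(2-3\varepsilon^2)\ge4\theta_1^2$. The two subtracted terms are at most $\frac{1-r}{1-q_1r}\theta_1^2\le\theta_1^2$ and $2\alpha_2/\kappa\le\theta_1^2$.

Similarly,
$$\Delta_s(-1)=\frac{\eta^2s^2-(1+r)^2}r+(1+r)\sum_i\frac{\beta_i}{1+q_i}\le-4\varepsilon^2+2\Big(\theta_1^2+\frac{\varepsilon^2}\kappa\Big)\le-2\varepsilon^2.$$

The poles $1/q_i$ lie outside the closed disc, and $w\Delta_s(w)$ equals $1$ at $w=0$. Next,
$$\operatorname{Im}\Delta_s(w)=-\operatorname{Im}w\,\Big(|w|^{-2}-1+\sum_i\frac{\alpha_i}{|1-q_iw|^2}\Big),\tag{7}$$
so there is no nonreal zero in the closed disc. Finally, $\psi'<0$ on $[-1,0)$ and on $(0,1]$. The signs of $\Delta_s(\pm1)$ then exclude real zeros. ∎

### A.2 Noise amplification

**Lemma A.2.** Write $T(w)=\sum_{k\ge0}T_kw^k$. There is a universal $C_1$ such that, with $G=C_1\kappa/\varepsilon^3$, every vector $v$ satisfies $\sum_k\|T_kv\|^2\le G\|v\|^2$.

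*Proof.* Fix $s\in[\mu,L]$. Put $h=1/\Delta_s$, $w=e^{\mathrm i\theta}$ and $\rho=|\theta|+1/\kappa$. Integrals are over $\theta\in[-\pi,\pi]$. We first show that
$$\int\rho^2|h|^2\,d\theta\lesssim\kappa/\varepsilon^3.\tag{8}$$

By Lemma A.1, $h$ is analytic on the closed disc. It has real Taylor coefficients and $h'(0)=1$. Taking its first sine coefficient and using (7),
$$\pi=\int\operatorname{Im}h\,\sin\theta\,d\theta=\int W|h|^2\,d\theta,\qquad W=\sum_i\frac{\alpha_i\sin^2\theta}{|1-q_iw|^2}.\tag{9}$$

*Away from $\pm1$.* If $\theta_1\le|\theta|\le\pi/2$, then $|1-q_1w|\le2|\theta|$ and $|1-q_2w|\le2$. Hence $W\ge(\alpha_1+\alpha_2\theta^2)/\pi^2$. If $\pi/2\le|\theta|\le\pi-\theta_2$, then $|1-q_2w|\le2(\pi-|\theta|)$, so $W\ge\alpha_2/\pi^2$. In both cases $W\gtrsim\varepsilon^3\rho^2/\kappa$. By (9), these ranges contribute $O(\kappa/\varepsilon^3)$ to (8).

*Near $\pm1$.* For real $|q|<1$, the map $w/(1-qw)$ sends the unit circle to a circle symmetric about the real axis. Its real part is largest at $w=1$ and smallest at $w=-1$. Therefore
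$$\operatorname{Re}\Delta_s(w)\ge\Delta_s(1)-\theta^2,\qquad\operatorname{Re}\Delta_s(w)\le\Delta_s(-1)+(\pi-|\theta|)^2.$$
Lemma A.1 now gives $|h|\le\theta_1^{-2}$ for $|\theta|\le\theta_1$, and $|h|\le\theta_2^{-2}$ for $\pi-|\theta|\le\theta_2$. These arcs contribute $O(\kappa^{-2}\theta_1^{-3}+\theta_2^{-3})=O(\kappa/\varepsilon^3)$. This proves (8).

It remains to bound the numerators in (5). On the unit circle,
$$|r-w|=|1-rw|\le2\rho,\qquad|R|\le2\rho+\sum_i\beta_i/\theta_i\le3\rho.$$
By (6), it follows that $\eta^2s^2\le|\Delta_s|+6\rho^2$. Let $T^{(s)}$ be the $2\times2$ matrix obtained from $T$ by substituting $\pm\mathrm is$ for $A$. Then
$$\|T^{(s)}(w)\|_F^2\lesssim\rho^2|h|^2+|h|\le2\rho^2|h|^2+\rho^{-2}.$$
By (8) and $\int\rho^{-2}\le2\kappa$, the integral of this expression is $O(\kappa/\varepsilon^3)$. Parseval's identity and a unitary diagonalization of $A$ complete the proof. ∎

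### A.3 Completing the proof

Let $X_t=r^{-t}(e_t,u_t)$ and $T_{-1}=0$. Reading off coefficients in (5),
$$X_t=T_t\binom{re_0}0+\eta\sum_{j\le t}r^{-j}\Big[T_{t-j-1}\binom{n_j}0+T_{t-j}\binom0{n_j}\Big]-\eta\sum_{j<t}r^{-j}T_{t-j-1}\binom{n_j'}0.$$
The sequence $n_0,n_0',n_1,n_1',\dots$ consists of square-integrable martingale differences. Terms belonging to different members of it are therefore orthogonal in $L^2$. Assumption 2.1 gives
$$r^{-2j}\mathbb E\|n_j\|^2\le\frac{\sigma^2}b\mathbb E\|X_j\|^2,\qquad r^{-2j}\mathbb E\|n_j'\|^2\le\frac{2\sigma^2}b\mathbb E\|X_j\|^2.$$

Put $S_K=\sum_{t\le K}\mathbb E\|X_t\|^2$, which is finite. Summing over $t$ and applying Lemma A.2,
$$S_K\le G\|e_0\|^2+(4+2)\,G\,\frac{\eta^2\sigma^2}b\,S_K\le G\|e_0\|^2+\frac{24C_1\nu}{\varepsilon^3}S_K.$$
With $c_0=1/(48C_1)$ we obtain $r^{-2K}\mathbb E\|e_K\|^2\le S_K\le2G\|e_0\|^2$. ∎

## B Proof of Theorem 3.2

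### B.1 The hard game

Fix $N=2\ell$ with $\ell\ge1$. Put $J=bN$, $D=J^2$ and $\tau=\sigma/\sqrt2$.

Let $\mathcal P$ be the space of real polynomials of degree at most $N$ in $\zeta_1,\dots,\zeta_D$. Give it the inner product in which monomials are orthogonal and $\|\zeta^\gamma\|^2=\gamma!$ for each multi-index $\gamma$. By Cauchy–Schwarz,
$$f(\zeta)^2\le\|f\|^2\exp(\|\zeta\|^2)\qquad(f\in\mathcal P,\ \zeta\in\mathbb R^D).\tag{10}$$
The adjoint of $\partial_j=\partial/\partial\zeta_j$ multiplies monomials of degree less than $N$ by $\zeta_j$ and annihilates those of degree $N$. Thus $\partial_j^\top\partial_j$ and $\partial_j\partial_j^\top$ are diagonal in the monomial basis, with entries at most $\gamma_j+1$.

Let $s_0=\mu$, and let $s_1^2,\dots,s_{\ell+1}^2$ be the Chebyshev nodes of $[\mu^2,L^2]$, with $s_k>0$. Every real polynomial $p$ of degree at most $\ell$ satisfies
$$\max_{[\mu^2,L^2]}p^2\le2\sum_{k=1}^{\ell+1}p(s_k^2)^2.\tag{11}$$
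Indeed, expanding in Chebyshev polynomials bounds the maximum by $2\ell+1$ times the mean of $p^2$ under the arcsine law. By Gauss quadrature, that mean equals the average over the nodes.

On $\mathcal H=\mathcal P^{\ell+2}$, let $S$ multiply component $k\in\{0,\dots,\ell+1\}$ by $s_k$, and let $\partial_j$ act on each component. Define
$$B_\xi=S\pm\tau\partial_j,\qquad x^*=0,\qquad y^*=\mathbf 1=(1,\dots,1),$$
where $j$ is uniform on $\{1,\dots,D\}$ and the sign is fair and independent. The intercepts are chosen so that Assumption 2.2 holds.

The mean coupling is $S$. Both variances are at most $\tau^2(1+N/D)\le\sigma^2$, so Assumption 2.1 holds.

For the fourth-moment claim in §3, let $Z=B_\xi-S$. Both $\mathbb E(Z^\top Z)^2$ and $\mathbb E(ZZ^\top)^2$ have norm at most $\tau^4(1+(2N+N^2)/D)\le\sigma^4$. Expanding the Gram matrices of $B_\xi$ and using the triangle inequality in $L^2$ gives $\sigma_{B,2}\le2L\sigma+\sigma^2$.

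### B.2 Reduction to a Krylov space

Let $B_1,\dots,B_J$ be the sampled matrices. Let $\mathcal K$ be the span of the vectors obtained by applying between $1$ and $\ell$ factors of the form $B_i^\top B_j$ to $\mathbf 1$. Repeated indices are allowed.

**Lemma B.1.** $\mathcal E_N\ge\mathbb E\operatorname{dist}(\mathbf 1,\mathcal K)^2/(\ell+2)$.

*Proof.* Fix a method with query bound $Q$. Identify $\mathcal H^m$ with the matrices having $m$ columns in $\mathcal H$, on which $B_\xi$ acts from the left. Fix a unit vector $f\in\mathbb R^m$, and let $U,V$ be independent Haar orthogonal maps of $\mathcal H^m$. Run the method from $z_0=0$ on the game with coupling $U^\top B_\xi V$ and equilibrium $(0,V^\top(\mathbf 1f^\top))$. This game satisfies both assumptions for every $U,V$. A query $(x,y)$ returns
$$\big(U^\top B_\xi(Vy-\mathbf 1f^\top),\ -V^\top B_\xi^\top Ux\big).$$

Condition on the samples and on the method's randomness, and generate $U$ and $V$ only as their products are needed. Suppose $V$ has been revealed on a subspace $\mathcal S$, and call $V\mathcal S$ its revealed range. Conditionally, $V$ is a Haar isometry from $\mathcal S^\perp$ to $(V\mathcal S)^\perp$.

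- A forward product $Vy$ needs at most one uniform direction in $(V\mathcal S)^\perp$. We generate it by projecting a fresh standard Gaussian matrix. The revealed range grows at most by the span of that matrix.
- A backward product $V^\top Y$ is generated from separate randomness. The revealed range grows by the span of $Y$.

The same applies to $U$. Including the product $V\hat y$ for the output, there are at most $2QN+1$ forward products. Draw that many Gaussian matrices in advance, independently of the samples.

Let $f'$ be the projection of $f$ onto the orthogonal complement of all their rows. For large $m$ it is nonzero almost surely, and rotation invariance gives
$$\mathbb E\|f'\|^2\ge1-\frac{(2QN+1)\dim\mathcal H}m.$$
The map $\Pi(Y)=Yf'/\|f'\|^2$ annihilates the Gaussian matrices and sends $\mathbf 1f^\top$ to $\mathbf 1$. It commutes with each $B_i$ and $B_i^\top$, and has norm $1/\|f'\|$.

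Set $\mathcal X_0=\mathcal Y_0=\{0\}$ and
$$\mathcal X_{t+1}=\mathcal X_t+\sum_iB_i(\mathcal Y_t+\mathbb R\mathbf 1),\qquad\mathcal Y_{t+1}=\mathcal Y_t+\sum_iB_i^\top\mathcal X_t.$$
In each round, perform the forward products first. They do not enlarge the images of the revealed ranges under $\Pi$. By induction, after $t$ rounds $\Pi$ maps the revealed ranges of $U$ and $V$ into $\mathcal X_t$ and $\mathcal Y_t$, respectively.

Hence $\Pi(V\hat y)\in\mathcal Y_N\subseteq\mathcal K$, and the error of the method is at least $\|f'\|\operatorname{dist}(\mathbf 1,\mathcal K)$. The initial squared distance is $\ell+2$. Square, take expectations, and let $m\to\infty$. ∎

### B.3 The residual polynomial

With probability at least $1-J^2/(2D)=1/2$, the $J$ samples involve distinct variables. We work on this event. Permuting variables and changing their signs are isometries that fix $\mathbf 1$, so we may assume $B_i=S+\tau\partial_i$.

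The next lemma shows that a small error forces a polynomial to be small even below the spectrum of $B^\top B$.

**Lemma B.2.** For every $e\in\mathbf 1+\mathcal K$ there is a real polynomial $p$ of degree at most $\ell$, with $p(0)=1$, such that
$$p(\lambda)^2\le2\|e\|^2\qquad(\mu^2\le\lambda\le L^2),\tag{12}$$
$$p\big((1-t)\mu^2\big)^2\le\|e\|^2\exp\Big(\frac{2Nt^2}{\kappa\nu}\Big)\qquad(0\le t\le1).\tag{13}$$

*Proof.* In the component where $S$ acts as $s$, introduce the variables $v_i=s(s+\tau\zeta_i)$ for $i\le J$. For a polynomial $P$ of degree less than $N$,
$$B_i^\top B_j\,P(v)=(s+\tau\zeta_i)\Big(sP+s\tau^2\frac{\partial P}{\partial v_j}\Big)=v_i\Big(P+\tau^2\frac{\partial P}{\partial v_j}\Big).$$
As a polynomial in $v$, the result does not depend on $s$, vanishes at $v=0$, and has degree at most $\deg P+1$. Consequently all components $e_k$ of $e$ are given by a single polynomial $P(v)$, with $\deg P\le\ell$ and $P(0)=1$. Put $p(\lambda)=P(\lambda,\dots,\lambda)$.

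Evaluating $e_k$ at $\zeta=0$ and using (10) gives $p(s_k^2)^2\le\|e_k\|^2$. With (11), this proves (12).

Next evaluate $e_0$ at the point with $\zeta_i=-t\mu/\tau$ for $i\le J$ and all other coordinates zero. There $v_i=(1-t)\mu^2$ and $\|\zeta\|^2=Jt^2\mu^2/\tau^2=2Nt^2/(\kappa\nu)$. So (10) proves (13). ∎

### B.4 Completing the proof

Taking $t=1$ in (13) gives $\|e\|^2\ge\exp(-2N/(\kappa\nu))$. By Lemma B.1 and (3), letting $N\to\infty$ yields $\operatorname{artanh}(1/\kappa_*)\le1/(\kappa\nu)$. Hence $\kappa_*\ge\kappa\nu$.

For the second claim, fix $\delta\in(0,1)$ and put $a=(1-\delta)\mu^2$. The map
$$\lambda(w)=\frac{L^2+a}2-\frac{L^2-a}4\Big(w+\frac1w\Big)$$
sends the unit circle onto $[a,L^2]$ and vanishes at $w_0=(L-\sqrt a)/(L+\sqrt a)$. The function $w^\ell p(\lambda(w))$ is a polynomial, so the logarithm of its modulus is subharmonic. Bounding its value at $w_0$ by its Poisson integral gives the classical Bernstein–Walsh estimate
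$$0\le N\log\frac1{w_0}+\int_a^{L^2}\log p(\lambda)^2\,d\omega(\lambda),\qquad d\omega=\frac{L\sqrt a\;d\lambda}{\pi\lambda\sqrt{(\lambda-a)(L^2-\lambda)}}.\tag{14}$$
Here the probability measure $\omega$ is the image under $\lambda$ of the Poisson measure at $w_0$. Since $\kappa\ge2$,
$$\omega([a,\mu^2])\le\frac2{\sqrt3}\cdot\frac1\pi\int_a^{\mu^2}\frac{\sqrt a\;d\lambda}{\lambda\sqrt{\lambda-a}}=\frac2{\sqrt3}\cdot\frac2\pi\arcsin\sqrt\delta\le\frac2{\sqrt3}\sqrt\delta.$$

In (14), use (12) on $[\mu^2,L^2]$ and (13), with $t\le\delta$, on $[a,\mu^2]$. Every $e\in\mathbf 1+\mathcal K$ then satisfies
$$\|e\|^2\ge\frac12\exp\Big(-2N\Big[\operatorname{artanh}\frac{\sqrt{1-\delta}}\kappa+\frac{2\,\delta^{5/2}}{\sqrt3\,\kappa\nu}\Big]\Big).$$
By Lemma B.1 and (3), $\operatorname{artanh}(1/\kappa_*)$ is at most the expression in square brackets. Since $\tanh$ is increasing and $1$-Lipschitz,
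$$\frac\kappa{\kappa_*}\le1-\frac\delta2+\frac{2\,\delta^{5/2}}{\sqrt3\,\nu}.$$
For $\nu<8$, choose $\delta=\nu^{2/3}/4<1$. The right side becomes $1-\delta\big(\frac12-\frac1{4\sqrt3}\big)\le1-\delta/3$. Therefore $\kappa_*/\kappa\ge1+\nu^{2/3}/12$. ∎

## C Remaining Proofs

### C.1 Proof of Corollary 3.3

*Lower bound.* For $\nu<8$ we have $\nu^{2/3}+\nu\le3\nu^{2/3}$. For $\nu\ge8$ we have $\nu^{2/3}+\nu\le\frac32\nu$ and $\nu-1\ge\frac78\nu$. Theorem 3.2 gives the claim in both cases.

*Upper bound.* If $\nu\le c_0/8$, apply Theorem 3.1 with $\varepsilon=(\nu/c_0)^{1/3}$. Then
$$\kappa_*/\kappa\le(1-2\varepsilon^2)^{-1}\le1+4(\nu/c_0)^{2/3}.$$
Otherwise, spend $k=\lceil8\nu/c_0\rceil$ rounds on each batch average. This replaces $\nu$ by $\nu/k$, so Theorem 3.1 applies with $\varepsilon=\frac12$. By convexity of $\operatorname{artanh}$ on $[0,1)$,
$$\operatorname{artanh}\frac1{\kappa_*}\ge\frac1k\operatorname{artanh}\frac1{2\kappa}\ge\operatorname{artanh}\frac1{2k\kappa}.$$
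Hence $\kappa_*/\kappa\le2k\le32\nu/c_0$.

*Batch size.* Take $C\ge1$. The condition $\kappa_*\le(1+\delta)\kappa$ requires $\nu\le(36\delta)^{3/2}$, and it holds whenever $\nu\le(\delta/(2C))^{3/2}$. ∎

### C.2 Proof of Proposition 3.4

The conclusion is continuous in $r$. After increasing $r$ slightly, we may assume that $\Sigma=\sum_tr^{-2t}\mathbb E\|e_t\|^2$ is finite for both games, where $e_t=z_t-z^*$. Also $a\ne0$, since otherwise $z_t$ is constant.

For $s\in\{\mu,L\}$, iteration (4) reads
$$e_{t+1}=(1+\beta-as^2)e_t-\beta e_{t-1}-a\xi_te_t.$$
Here the $\xi_t$ are i.i.d. centered scalars with variance at least $2s^2\sigma^2/b$. Put $\phi=\beta/r^2$ and
$$p_s(w)=1-\frac{1+\beta-as^2}r\,w+\phi w^2,$$
and let $G_s$ be the sum of the squared Taylor coefficients of $1/p_s$. Unrolling the recursion and using orthogonality of martingale differences,
$$\Sigma\ge\|e_0\|^2+\frac{2a^2s^2\sigma^2}{br^2}\,G_s\,\Sigma.\tag{15}$$

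In particular $G_s<\infty$, so $p_s$ has no zero in the closed unit disc. It follows that $|\phi|<1$ and $p_s(\pm1)>0$. The variance formula for a stationary second-order autoregression gives
$$G_s=\frac{1+\phi}{(1-\phi)\,p_s(1)\,p_s(-1)}\ge\frac1{2(1-\phi)\,p_s(1)},$$
where we used $p_s(1)+p_s(-1)=2(1+\phi)$.

Define the positive numbers
$$\gamma=r(1-\phi),\qquad\varpi=rp_\mu(1)=a\mu^2-(1-r)^2-(1-r)\gamma.$$
Their positivity forces $a>0$, and (15) yields $\gamma\varpi\ge a^2\mu^2\sigma^2/b$. By the inequality of arithmetic and geometric means,
$$a\mu^2-(1-r)^2=(1-r)\gamma+\varpi\ge2a\mu^2\sqrt{\kappa\nu(1-r)}.\tag{16}$$

The condition $p_L(-1)>0$ gives $aL^2<(1+r)(1+r\phi)<(1+r)^2$. Let $x=\kappa(1-r)/(1+r)$. Dividing (16) by $a\mu^2$ now shows that $x^2+2\sqrt{\nu x}\le1$. Thus $x\le1$, and so $x^2+2x\sqrt\nu\le1$. We conclude that
$$\frac1x\ge\sqrt\nu+\sqrt{1+\nu}\ge1+\sqrt\nu.\qquad∎$$
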